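# Limits of the Blessing of Response Dimensionality in Generalized Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized latent variable models relate $q$ responses from each of $n$ subjects to latent variables and $p$ covariates. With one response, root-$n$ inference on a covariate effect requires the sparsity $s$ to stay below $n^{1/2}$. We ask how far many responses can relax this requirement when they need share neither coefficients nor support. We assume a sub-Gaussian design in which the covariate of interest has an $s$-sparse linear conditional mean, and sufficiently accurate latent variable estimates from anchor items. For Gaussian responses, polynomially growing $p$ and $q$, and $p>s^2+4n$, we show that the minimax error of the $q$ effects, averaged over responses, is
$$\frac1{\sqrt n}+\frac{s}{n\sqrt q}+\frac{s^2}{n^2}$$
up to logarithms. The same holds for logistic and probit responses with small effects. The sparsity threshold is therefore $\min(\sqrt{nq},n^{3/4})$. The barrier at $n^{3/4}$ arises because sparse covariate effects can imitate an additional latent factor. When $q\gg s\log n$, a one-pass alternating algorithm with convex updates reaches this barrier up to logarithms, and gives asymptotically normal estimators for all but a vanishing fraction of the responses. For nonlinear links, the normal limit covers effects of size at most $n^{-3/8}$.

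*Keywords:* Debiased Estimation; Minimax Rate; Multivariate Regression; Online Learning; Spurious Factors

## 1 Introduction

A common task in educational testing, genomics and the social sciences is to assess one covariate while adjusting for a great many others. For a single response, debiased estimators give confidence intervals of length of order $n^{-1/2}$ when $s\log p=o(n^{1/2})$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Ning and Liu, 2017). Here $s$ bounds the sparsity of two regressions: that of the response on the covariates, and that of the covariate of interest on the others. This condition is much stronger than the one needed for consistency, but in general it cannot be removed (Cai and Guo, 2017). It can be relaxed when the design covariance is known, or when one regression is much easier than the other (Javanmard and Montanari, 2018; Bradic et al., 2022; Gu et al., 2026).

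Many studies record hundreds of responses per subject, and these often depend on latent variables as well. Bellec and Romon (2021) develop inference for linear responses with a common support, and Bing et al. (2024) allow hidden variables in such a model. Ouyang et al. (2026) treat mixed-type responses, item-specific supports, and flexible dependence between covariates and latent variables. When both regressions have sparsity $s$ and the design covariance is unknown, none of these results passes $n^{1/2}$; see Table 1.

In their Remark 3, Ouyang et al. (2026) speak of a *blessing of response dimensionality*: a coefficient matrix with sparse rows may still contain $qs$ nonzero entries. That observation counts parameters, and the guarantee for each row is no better than for one response. It suggests a sharper question. Do many responses raise the sparsity that *each row* can have, and if so, where does the gain stop?

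| | Nonlinear links | Latent variables | No common support needed | Sparsity for root-$n$ rate |
|---|:-:|:-:|:-:|:-:|
| Cai and Guo (2017); Bradic et al. (2022) | × | × | one response | $n^{1/2}$, sharp |
| Bellec and Romon (2021) | × | × | × | at most $n^{1/2}$ |
| Bing et al. (2024) | × | ✓ | × | at most $n^{1/2}$ |
| Ouyang et al. (2026) | ✓ | ✓ | ✓ | at most $n^{1/3}$ |
| **This paper** | ✓ (small effects) | ✓ (anchors) | ✓ | $\sqrt{nq}\wedge n^{3/4}$, sharp |

*Table 1: Sparsity allowed under unknown design covariance, ignoring logarithms. The last row concerns the average over responses; the others concern a given response. The assumptions differ between rows.*

We answer the question under two structural assumptions. The covariate of interest has a sparse linear conditional mean given the other covariates and the latent variables, and anchor items supply accurate estimates of the latent variables. For Gaussian responses, sub-Gaussian designs, $p>s^2+4n$ and polynomial dimensions, we determine the minimax average error up to logarithms. The result extends to logistic and probit responses with small effects. The single-response bias $s/n$ is divided by $\sqrt q$ until it reaches its own square, and it then stops improving.

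The two halves of the proof have a common source. For the lower bound, we show that sparse effects on many items can be indistinguishable from an extra latent factor with standard deviation about $s/n$. For the upper bound, we construct an algorithm that alternates between locating such spurious factors and refitting the regressions along them. It uses only convex programs and eigendecompositions, and it is optimal up to logarithms when $q\gtrsim s$. For smaller $q$ we add a correction that is not computationally efficient.

Section 2 presents the model and the main obstacles. Section 3 describes the estimators, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material, which follows the references.

*Notation.* We write $[q]=\{1,\dots,q\}$, $a\wedge b=\min(a,b)$ and $\ell=\log(npq)$. The norms $\|\cdot\|_r$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\psi_2}$ are the vector $r$-norm, the operator norm and the sub-Gaussian norm. The order $\preceq$ is the semidefinite order. Positive constants $c,C$ may change from line to line. They depend only on the latent dimension, the family of links and the constant $M$ of Section 4.

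## 2 Model Setup

### 2.1 Generalized Latent Variable Models

Subject $i\in[n]$ has covariates $X_i\in\mathbb R^p$ and latent variables $U_i\in\mathbb R^K$, with $K$ fixed. The response to item $j\in[q]$ is
$$y_{ij}=\mu_j(\eta_{ij})+\xi_{ij},\qquad \eta_{ij}=\beta_{j0}+\gamma_j^\top U_i+\beta_j^\top X_i, \tag{1}$$
where $\mu_j$ is a known inverse link and $\xi_{ij}$ is centered noise. We also observe an initial estimate $\hat U_i$ of $U_i$. Subjects are independent and identically distributed, and we often drop the index $i$.

Fix a covariate $k$. The targets are $\theta_j=\beta_{jk}$, $j\in[q]$, and the loss is $q^{-1}\|\hat\theta-\theta\|_1$. Put
$$D=X_k,\qquad Z=(1,X_{-k},U),\qquad \hat Z=(1,X_{-k},\hat U),\qquad x=(D,\hat Z).$$
With $b_j=(\theta_j,\beta_{j0},\beta_{j,-k},\gamma_j)$, we have $\eta_j=b_j^\top(D,Z)$. The regression of $D$ on $Z$ is written
$$D=w^\top Z+V, \tag{2}$$
and $w_U$ is the part of $w$ that multiplies $U$. Each of $w,b_1,\dots,b_q$ has at most $s$ nonzero entries. No relation between their supports is assumed.

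**Remark 1.** Replacing $(U,\theta_j)$ by $(U+aD,\theta_j-\gamma_j^\top a)$ leaves (1) unchanged, so some identifying information is needed. We use anchor items, one of the initializations proposed by Ouyang et al. (2026). These are items outside $[q]$ that are known to have no covariate effects, and $\hat U_i$ is computed from subject $i$'s responses to them.

### 2.2 Background and Challenges

Let $m_j$ be the error in the fitted mean of item $j$, and let $\zeta$ be the error in the fitted value of $V$. Ignoring logarithms, both have size $\sqrt{s/n}$. A debiased estimator of $\theta_j$ has bias proportional to $E(m_j\zeta)$, which can be as large as $s/n$. However, all items share the same $\zeta$, so
$$\sum_{j=1}^q\{E(m_j\zeta)\}^2\le \|E(mm^\top)\|_{\rm op}\,E\zeta^2 .$$
If the operator norm were bounded, few items could be seriously biased. There are two obstacles.

- Separate regularized fits may make the same error on every item. The operator norm is then of order $qs/n$, and nothing is gained.
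- Part of the common error cannot be fitted away. An average of many sparse vectors can be dense, and a dense linear combination of more than $n$ covariates behaves like a latent variable.

Our algorithm reduces the common error to size $s/n$ per item and makes what remains nearly orthogonal to $\zeta$. Proposition 2 shows that a spurious factor of this size can be present.

## 3 Proposed Algorithm and Inference Method

Let $\varepsilon$ bound the error of $\hat U$, as in Assumption 3 below. Define
$$\delta=C_0\Big(\frac{s\ell}{n}+\varepsilon^2\Big),\qquad \mathcal T=\big\{v:\|v\|_2\le\sqrt\delta,\ \|v\|_1\le\delta\sqrt{n/\ell}\big\},$$
where the dimension of $v$ is determined by context. Only upper bounds on $s$ and $\varepsilon$ are needed. The tuning constants $C_\lambda,C_0,C_1,C_2$ are taken sufficiently large, in that order.

### 3.1 Alternating Algorithm

Split the subjects into two parts of size $N=n/2$. On the first part, with $\Psi_j'=\mu_j$ and $\lambda=C_\lambda\sqrt{\ell/n}$, compute
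$$\hat b_j=\arg\min_b\ \frac1N\sum_i\{\Psi_j(b^\top x_i)-y_{ij}b^\top x_i\}+\lambda\|b\|_1. \tag{3}$$
Let $\hat w$ be the lasso estimator of $D$ on $\hat Z$ with the same penalty. Let $\check b_j$ be $\hat b_j$ with its first coordinate soft-thresholded at $\sqrt\delta/2$, and call that coordinate $\check\theta_j$.

Index the second part by $t\in[N]$, and put
$$\check\eta_{tj}=\check b_j^\top x_t,\qquad \phi_{tj}=\big(\mu_j'(\check\eta_{tj})\,x_t,\ \hat Z_t\big).$$
The algorithm maintains a correction $u_{tj}\in\mathcal T\times\mathcal T$ for each item and a symmetric $q\times q$ matrix $S_t$. Set
$$A=C_1q\ell,\qquad \alpha=\frac1{C_1\ell},\qquad \psi(u)=\frac\ell2\|u\|_{1+1/\ell}^2 .$$

> **Algorithm 1.** Start from $u_{1j}=0$ and $S_1=-\ell I$. For $t=1,\dots,N$:
>
> **Step 1.** Form the residual vector $r_t$ with entries $r_{tj}=y_{tj}-\mu_j(\check\eta_{tj})-\phi_{tj}^\top u_{tj}$. With $P_t=e^{S_t}(I+e^{S_t})^{-1}$, put
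> $$h_t=P_tr_t,\qquad g_t=(I-P_t)r_t\,\mathbf 1\{\|r_t\|_2^2\le A\}.$$
>
> **Step 2.** Update the factor directions: $S_{t+1}=S_t+(g_tg_t^\top-C_1I)/A$.
>
> **Step 3.** Update the regressions: for $j\in[q]$,
> $$u_{t+1,j}=\arg\min_{u\in\mathcal T\times\mathcal T}\Big\{\psi(u)-\alpha\sum_{i\le t}h_{ij}\phi_{ij}^\top u\Big\}.$$

The matrix $P_t$ is a soft projection onto directions in which the residuals have shown excess variance. Only this part of the residual drives Step 3, so most of the item-level noise is filtered out.

Step 2 draws on online principal component analysis (Warmuth and Kuzmin, 2008; Karnin and Liberty, 2015), and Step 3 is follow-the-regularized-leader. Making residuals orthogonal to a whole class of functions is the idea behind multicalibration (Hébert-Johnson et al., 2018). Sequentially evaluated scores were used for a single response by Shi et al. (2021).

### 3.2 Debiased Estimator

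Let $\hat V_t=D_t-\hat w^\top\hat Z_t$, and let $\theta_{tj}$ be $\check\theta_j$ plus the first coordinate of $u_{tj}$. Define
$$\bar\theta_j=\frac1N\sum_t\theta_{tj},\qquad \hat F_j=\frac1N\sum_t\mu_j'(\check\eta_{tj})\hat V_t^2,\qquad \tilde\theta_j=\bar\theta_j+\frac1{N\hat F_j}\sum_tr_{tj}\hat V_t. \tag{4}$$
The cross-fitted estimator $\tilde\theta^{\rm cf}$ averages (4) over the two assignments of roles to the two parts.

### 3.3 A Correction for Few Responses

If $q>n/\ell^2$, set $\hat\theta=\tilde\theta^{\rm cf}$. Otherwise use three parts of size $N=n/3$. Compute (4) from the first two, and mark the third by primes.

Let $\mathcal N$ be a Euclidean $n^{-1}$-net of the $s$-sparse vectors of norm at most $M$, with $\log|\mathcal N|\le Cs\ell$. For $a\in\mathcal N$, let $\zeta_a(z)$ be $(a-\hat w)^\top z$ truncated at $\pm C_2\sqrt{\delta\ell}$. Among $N\times q$ matrices $H$ with rows $H_t$ and $\|H\|_{\rm op}^2\le C_2n$, let $\hat H$ minimize
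$$\mathcal I(H)=\max_{a\in\mathcal N}\Big\|\sum_t\{g_t\zeta_a(\hat Z_t)-H_t\zeta_a(\hat Z'_t)\}\Big\|_2 .$$
Set
$$\hat\theta_j=\tilde\theta_j-\frac1{N\hat F_j}\sum_t\hat H_{tj}\hat V'_t.$$
This is a vector-valued balancing correction in the spirit of Athey et al. (2018) and Bradic et al. (2022). Since $\mathcal N$ is exponentially large, we use it only to determine the minimax rate.

## 4 Theoretical Results

We first state the assumptions. Throughout, $M\ge1$ is a constant.

**Assumption 1.** Given $(X,U,\hat U)$, the errors $\xi_1,\dots,\xi_q$ are independent and centered, with sub-Gaussian norms at most $M$. Each $\mu_j$ belongs to a fixed finite family, with $0<\mu_j'\le M$ and $L_j:=\sup|\mu_j''|\le M$.

This covers any mixture of Gaussian, logistic and probit items. For Gaussian items, $L_j=0$.

**Assumption 2.**

(i) $\|v^\top x\|_{\psi_2}\le M\|v\|_2$ for all $v$, and $E(xx^\top)\succeq M^{-1}I$.

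(ii) In (2), $E(V\mid Z)=0$, $E(V^2\mid Z)\le M$ and $EV^2\ge M^{-1}$.

(iii) Each of $w,b_1,\dots,b_q$ has at most $s$ nonzero entries and Euclidean norm at most $M$.

The linear conditional mean in (ii) holds for jointly Gaussian $(X,U)$. For a canonical link and $\theta_j=0$, $w$ is the decorrelation vector of Ouyang et al. (2026). They also require it to be sparse, but they do not require a linear conditional mean. We impose no factor structure on $X$.

**Assumption 3.** $\hat U$ is independent of $X$ given $U$, and $\|\hat U-U\|_2$ has sub-Gaussian norm at most $\varepsilon$.

For example, take $q_0$ calibrated logistic anchors whose parameters are bounded and whose loadings have a nondegenerate second moment matrix. If $U$ lies in a known ball, strong concavity gives $\varepsilon=O(q_0^{-1/2})$ for the constrained maximum likelihood estimator. Assumptions 2 and 3 together imply $E(V\mid Z,\hat U)=0$.

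In the upper bounds, we assume that $\delta$ is below a sufficiently small constant. The first result records the accuracy of the initial fits.

**Proposition 1.** *Under Assumptions 1–3, with probability at least $1-C/n$, we have $w-\hat w\in\mathcal T$, and $b_j-\check b_j\in\mathcal T$ and $|\check\theta_j|\le|\theta_j|$ for all $j\in[q]$.*

Let $F_j=E\{\mu_j'(\eta_j)V^2\}$.

**Theorem 1 (Linear Expansion).** *Under Assumptions 1–3, there are random variables $R_j\ge0$ such that, with probability at least $1-C/n$,*
$$\Big|\tilde\theta^{\rm cf}_j-\theta_j-\frac1{nF_j}\sum_{i=1}^n\xi_{ij}V_i\Big|\le R_j+CL_j|\theta_j|\sqrt\delta\qquad\text{for all }j\in[q].$$
*They satisfy $\max_jER_j\le C\delta$ and*
$$\frac1q\sum_{j=1}^qER_j\le C\mathcal R,\qquad \mathcal R=\ell\delta^2+\varepsilon^2+\sqrt{\frac\delta q}+\ell\sqrt{\frac\delta n}.$$

The first bound is the usual remainder of a debiased estimator, and it holds for every item. The second shows that, with enough responses, the sparsity term is squared on average. The term $L_j|\theta_j|\sqrt\delta$ is a small relative error. It is absent for Gaussian items and under the null hypothesis $\theta_j=0$.

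**Corollary 1 (Asymptotic Normality).** *Suppose Assumptions 1–3 hold, the items are logistic or unit-variance Gaussian, and $p,q$ grow at most polynomially in $n$. Suppose also that*
$$s=o(n^{3/4}\ell^{-3/2}),\qquad s\ell=o(q),\qquad \varepsilon^2=o\{n^{-1/2}\wedge(q/n)\}.$$
*Then there are nonrandom sets $J\subseteq[q]$, depending on the model, with $|J|/q\to1$, such that*
$$(n\hat F_j)^{1/2}(\tilde\theta_j^{\rm cf}-\theta_j)\xrightarrow{d}N(0,1)$$
*uniformly over $j\in J$ with $L_j|\theta_j|\le n^{-3/8}$.*

At $\theta_j=0$, $F_j$ is the partial information for $\theta_j$ when $U$ is observed, so the variance is that of Theorem 2 of Ouyang et al. (2026). That theorem requires $s^{3/2}\log p=o(n^{1/2})$. It also requires our two rate conditions on $\varepsilon$, strengthened by powers of $s$.

The correction in Section 3.3 improves the dependence on $q$.

**Theorem 2 (Estimation Error).** *Under Assumptions 1–3, for every $q\ge1$ and uniformly over the model,*
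$$\frac1q\|\hat\theta-\theta\|_1=O_p\Big[\ell\Big\{\frac1{\sqrt n}+\frac{\delta+\varepsilon}{\sqrt q}+(\delta+\varepsilon)^2\Big\}+\sqrt\delta\max_jL_j|\theta_j|\Big].$$

We next show that the squared term cannot be removed. In the remaining results, $M$ and $n$ are sufficiently large, and for a sufficiently large constant $C$,
$$C\ell\le s\le n/(C\ell). \tag{5}$$

**Proposition 2 (Sparse Effects Imitate a Factor).** *Assume (5). Let $W\in\mathbb R^{n\times4n}$ and $\xi_1,\dots,\xi_q\in\mathbb R^n$ have independent standard normal entries. There are a number $\sigma_0\asymp s/(n\ell^{3/2})$ and random vectors $c_1,\dots,c_q$, independent of $(W,\xi_1,\dots,\xi_q)$, with the following properties.*

*(i) Each $c_j$ has at most $s/2$ nonzero entries, and $\|c_j\|_2\le1$.*

*(ii) The law of $(W,(Wc_j+\xi_j)_{j\in[q]})$ is within $o(1)$ in total variation of that of $(W,(U^\dagger+E_j)_{j\in[q]})$, for some random vectors $E_j$ and a vector $U^\dagger\sim N(0,\sigma_0^2I_n)$ independent of $(W,E_1,\dots,E_q)$.*

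The vector $U^\dagger$ acts as a latent factor with unit loadings. Averaging over items does not remove it.

**Theorem 3 (Lower Bound).** *Assume (5) and $p>s^2+4n$. Let each item be unit-variance Gaussian, logistic or probit. There are a number*
$$\vartheta\asymp\frac{s}{n\sqrt\ell}\Big(\frac1{\sqrt q}+\frac s{n\ell^{3/2}}\Big)$$
*and two priors on models satisfying Assumptions 1–3 with $\hat U=U$, with the following properties. Under the first, $\theta_j=0$ for all $j$. Under the second, $\theta_j=\vartheta$ for all $j$. The two laws of the data are within $1/4$ in total variation.*

Thus an effect of size $\vartheta$ on every item cannot be reliably detected, even when the latent variables are observed.

**Corollary 2 (Minimax Rate).** *In the setting of Theorem 3, let $p,q$ grow at most polynomially in $n$, and let $\varepsilon^2\le n^{-1/2}\wedge(q/n)$. Put*
$$r_*=\frac1{\sqrt n}+\frac s{n\sqrt q}+\frac{s^2}{n^2}.$$
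*Consider the models satisfying Assumptions 1–3 and $\max_jL_j|\theta_j|\le r_*/\sqrt\delta$; the last condition is void for Gaussian items. Uniformly over these models, $\hat\theta$ has loss $O_p(\ell^3r_*)$. For every estimator, there is such a model under which its loss is at least $c\ell^{-2}r_*$ with probability at least $1/8$.*

**Remark 2.** Up to logarithms, the root-$n$ rate is attainable exactly when $s\lesssim\sqrt{nq}\wedge n^{3/4}$. The threshold rises until $q\asymp\sqrt n$ and is constant afterwards. An exceptional set in Corollary 1 is unavoidable: apply Theorem 3 to one item, and give the other items no covariate effects. No method can then estimate the effect on that item at a rate better than $s/n$, up to logarithms.

## 5 Discussion and Future Directions

Under our assumptions, many responses make inference on a typical covariate effect easier, even without shared structure. The gain ends at $s\approx n^{3/4}$, where sparse effects can imitate a factor strong enough to bias every item at once.

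Several questions remain. For $q\ll s$, we do not know whether the term $s/(n\sqrt q)$ can be attained in polynomial time. For nonlinear links and large effects, Theorem 1 leaves a relative error of order $\sqrt\delta$, which we do not claim is optimal. It would also be useful to dispense with known anchors and with the linear conditional mean. Finally, we have not optimized the logarithms or studied the choice of tuning constants numerically.

# Supplementary Material

We use $\ell/n\le\delta$ and $\varepsilon^2\le\delta$ without comment. Put
$$\omega^2=\ell\delta^2+\varepsilon^2,\qquad \nu=q^{-1/2}+\ell n^{-1/2},$$
so that $\mathcal R=\omega^2+\nu\sqrt\delta$.

## A. Proof of Proposition 1

The argument follows Negahban et al. (2012). Let $\mathcal L$ be the smooth part of (3), and let $\Delta=\hat b_j-b_j$.

Since $|\eta_j-b_j^\top x|\le M\|U-\hat U\|_2$, we have $\|E\nabla\mathcal L(b_j)\|_2\le C\varepsilon$. By Bernstein's inequality, with probability at least $1-1/n$,
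$$\|\nabla\mathcal L(b_j)-E\nabla\mathcal L(b_j)\|_\infty\le\lambda/2\quad\text{for all }j.$$
Optimality and sparsity give $\nabla\mathcal L(\hat b_j)^\top\Delta\le\lambda(2\sqrt s\|\Delta\|_2-\|\Delta\|_1)$. Hence, with $a=2\lambda\sqrt s+C\varepsilon$,
$$\{\nabla\mathcal L(\hat b_j)-\nabla\mathcal L(b_j)\}^\top\Delta+\frac\lambda2\|\Delta\|_1\le a\|\Delta\|_2. \tag{A1}$$
The first term is nonnegative, so $\|\Delta\|_1\le(2a/\lambda)\|\Delta\|_2$.

For unit vectors $v$, let $f_v(x)=\mathbf 1\{|b_j^\top x|\le T\}(|v^\top x|\wedge1)^2$. The Paley–Zygmund inequality gives $Ef_v\ge3c$ for a large constant $T$. By symmetrization and contraction, the expected supremum of $|N^{-1}\sum_if_v(x_i)-Ef_v|$ over $\|v\|_1\le2a/\lambda$ is at most $C(a/\lambda)\sqrt{\ell/n}\le c$. By bounded differences, $N^{-1}\sum_if_v(x_i)\ge c$ for all such $v$ and all $j$, except with probability $qe^{-c'n}\le1/n$.

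For $|z|\le T$ and all $u$, we have $\{\mu_j(z+u)-\mu_j(z)\}u\ge c|u|(|u|\wedge1)$. The first term in (A1) is therefore at least $c\|\Delta\|_2(\|\Delta\|_2\wedge1)$. As $a$ is small, it follows that $\|\Delta\|_2\le Ca$ and $\|\Delta\|_1\le Ca^2/\lambda$. Thus $\Delta\in\frac12\mathcal T$ for large $C_0$. The same argument, with the identity link, applies to $\hat w$.

Soft-thresholding moves $\hat b_j$ by an element of $\frac12\mathcal T$. Since $|\Delta_1|\le\sqrt\delta/2$, it also gives $|\check\theta_j|\le|\theta_j|$. ∎

## B. Analysis of Algorithm 1

In Sections B–D we condition on the first part of the sample and assume the conclusions of Proposition 1. Let $E_t$ denote expectation given the observations before time $t$. Define
$$m_t=r_t-\xi_t,\qquad \zeta_t=\hat V_t-V_t=(w-\hat w)^\top\hat Z_t+w_U^\top(U_t-\hat U_t),$$
$$\rho_{tj}=\mu_j(\eta_{tj})-\mu_j(\check\eta_{tj})-\mu_j'(\check\eta_{tj})\,x_t^\top(b_j-\check b_j).$$
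Given the past, $m_{tj}$, $\zeta_t$ and $\eta_{tj}-\check\eta_{tj}$ have sub-Gaussian norms at most $C\sqrt\delta$. Taylor's theorem gives
$$|\rho_{tj}|\le C\|U_t-\hat U_t\|_2+C\{x_t^\top(b_j-\check b_j)\}^2,$$
so $E\rho_{tj}^2\le C\omega^2$.

We use two standard facts.

- The Golden–Thompson inequality: $\operatorname{tr}e^{S+Y}\le\operatorname{tr}(e^Se^Y)$ for symmetric $S$ and $Y$.
- The regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Section 2.5). Let $\psi\ge0$ be 1-strongly convex for a norm with dual $\|\cdot\|_*$. Let $u_t$ minimize $\psi(u)-\alpha\sum_{i<t}z_i^\top u$ over a compact convex set. Then, for every sequence $(z_t)$ and every $u$ in that set,
$$\sum_tz_t^\top(u-u_t)\le\frac{\psi(u)}\alpha+\alpha\sum_t\|z_t\|_*^2. \tag{B1}$$

Our $\psi$ is 1-strongly convex for $\|\cdot\|_{1+1/\ell}$ and is at most $2n\delta^2$ on $\mathcal T\times\mathcal T$. The dual norm satisfies $\|\phi_{tj}\|_{\ell+1}\le C\|x_t\|_\infty$.

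**Lemma 1.** *We always have $\|\sum_tg_tg_t^\top\|_{\rm op}\le C(n+q\ell^2)$. Moreover,*
$$E\sum_t\|h_t\|_2^2\le Cnq\omega^2,\qquad E\Big\|\sum_th_t\zeta_t\Big\|_1\le Cnq\omega^2 .$$

*Proof.* **The factor update.** If $\|z\|_2\le1$ and $0\le a\le1$, then $\exp(zz^\top-aI)\preceq(1-a/2)I+2zz^\top$. Take $z=g_t/\sqrt A$ and $a=C_1/A$. Since $(I-P_t)e^{S_t}(I-P_t)\preceq P_t$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{S_{t+1}}\le\Big(1-\frac{C_1}{2A}\Big)\operatorname{tr}e^{S_t}+\frac2A\,r_t^\top P_tr_t\,\mathbf 1\{\|r_t\|_2^2\le A\}. \tag{B2}$$
The last term is at most 2, and $\operatorname{tr}e^{S_1}\le1/n$. Hence $S_{N+1}\preceq2\ell I$. The first claim now follows from
$$\sum_tg_tg_t^\top=A(S_{N+1}-S_1)+NC_1I.$$

Summing (B2) and using $P_t\preceq e^{S_t}$ also gives
$$\sum_t\operatorname{tr}P_t\le\frac{2q\ell}n+\frac4{C_1}\sum_tr_t^\top P_tr_t .$$
Let $Q=E\sum_tr_t^\top P_tr_t$ and $Q_0=E\sum_tm_t^\top P_tm_t$. Below, $C'$ denotes constants that do not depend on $C_1$. The matrix $P_t$ is determined by the past, and the noise coordinates are conditionally independent and centered. Therefore $Q\le Q_0+C'E\sum_t\operatorname{tr}P_t$. For large $C_1$, this yields
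$$Q\le2Q_0+C'q\ell/n. \tag{B3}$$

**The regression update.** Apply (B1) to item $j$ with $u=(b_j-\check b_j,\ \pm(w-\hat w))$. For this choice,
$$\phi_{tj}^\top(u-u_{tj})=m_{tj}-\rho_{tj}\pm(w-\hat w)^\top\hat Z_t .$$
Since (B1) holds pathwise, we may choose the less favorable sign for each $j$. Summing over $j$ gives
$$\sum_th_t^\top(m_t-\rho_t)+\Big\|\sum_th_t\,(w-\hat w)^\top\hat Z_t\Big\|_1\le\frac{2nq\delta^2}\alpha+C'\alpha\sum_t\|x_t\|_\infty^2\|h_t\|_2^2. \tag{B4}$$
The noise is conditionally centered, so
$$Eh_t^\top(m_t-\rho_t)=Em_t^\top P_t(m_t-\rho_t)\ge\tfrac12Em_t^\top P_tm_t-\tfrac12E\|\rho_t\|_2^2 .$$
Also, $\|h_t\|_2^2\le r_t^\top P_tr_t\le\|r_t\|_2^2$. Split according to whether $\|x_t\|_\infty^2\le C'\ell$, and use Cauchy–Schwarz and the sub-Gaussian tail on the complement. This gives
$$E\|x_t\|_\infty^2\|h_t\|_2^2\le C'\ell\,Er_t^\top P_tr_t+q/n^2 .$$

Let $\mathcal B$ be the expectation of the 1-norm in (B4). We obtain
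$$\tfrac12Q_0+\mathcal B\le Cnq\omega^2+(C'/C_1)Q.$$
By (B3) and $q\ell/n\le nq\omega^2$, taking $C_1$ large gives $Q+\mathcal B\le Cnq\omega^2$. This proves the second claim. By Cauchy–Schwarz, the remaining part $w_U^\top(U_t-\hat U_t)$ of $\zeta_t$ contributes at most $CQ^{1/2}(nq\varepsilon^2)^{1/2}\le Cnq\omega^2$. This proves the third. ∎

## C. Proofs of Theorem 1 and Corollary 1

It suffices to prove the expansion for (4) and then average over the two assignments. Put $\iota_j=L_j|\theta_j|\sqrt\delta$ and $\check F_j=E\{\mu_j'(\check\eta_j)V^2\}$. Since $\eta_j$ and $V$ are sub-Gaussian, $EV^2\ge M^{-1}$ and $\mu_j'>0$, we have $F_j\ge c$. Also $\check F_j=F_j+O(\sqrt\delta)$.

**Step 1: the mean of the score.** We claim that
$$E_t(m_{tj}V_t)=\check F_j(\theta_j-\theta_{tj})+O(\iota_j). \tag{C1}$$
Drop the indices, and let $v$ be the first block of $u_{tj}$. Let $m^0$ and $x^0$ be the values of $m$ and $x$ when $D$ is replaced by $D-V=w^\top Z$. Given the past, $m^0$ is a function of $(Z,\hat U)$, so $E_t(m^0V)=0$. Moreover,
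$$\begin{aligned}m-m^0={}&V\int_0^1\{\theta\mu'(\eta-a\theta V)-\check\theta\mu'(\check\eta-a\check\theta V)\}\,da\\&-\mu'(\check\eta)v_1V-\{\mu'(\check\eta)-\mu'(\check\eta-\check\theta V)\}v^\top x^0 .\end{aligned}$$
Recall that $|\check\theta|\le|\theta|$ and $|\theta-\check\theta|\le\sqrt\delta$. The integrand therefore differs from $(\theta-\check\theta)\mu'(\check\eta)$ by at most $L_j|\theta|(|\eta-\check\eta|+2\sqrt\delta|V|)$. The last term is at most $L_j|\theta||V||v^\top x^0|$ in absolute value. Multiplying by $V$ and taking expectations proves (C1).

**Step 2: the information.** In the same way, $E\{\mu_j'(\check\eta_j-\check\theta_jV)\zeta V\}=0$. Expanding $\hat V^2=(V+\zeta)^2$ then gives $E\hat F_j=\check F_j+O(\iota_j+\delta)$. By Bernstein's inequality and union bounds, there is an event $\mathcal E$ of probability at least $1-C/n$ on which
$$|\hat F_j-\check F_j|\le C(\iota_j+\delta+\sqrt{\ell/n})\ \text{ for all }j,\qquad \max_t\|r_t\|_2^2\le A.$$
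On $\mathcal E$, we have $\hat F_j=F_j+O(\sqrt\delta)\ge c$ and $r_t=g_t+h_t$.

**Step 3: the expansion.** Define
$$\bar\xi_j=\frac1N\sum_t\xi_{tj}V_t,\qquad \chi_j=\frac1N\sum_t\{m_{tj}V_t-E_t(m_{tj}V_t)\},$$
$$G_j=\frac1N\sum_tr_{tj}V_t,\qquad B_j=\frac1N\sum_tr_{tj}\zeta_t .$$
Then $E\bar\xi_j^2\le C/n$ and, by martingale orthogonality, $E\chi_j^2\le C\delta/n$. By (C1),
$$G_j=\bar\xi_j+\chi_j+\check F_j(\theta_j-\bar\theta_j)+O(\iota_j). \tag{C2}$$
Substituting in (4),
$$\hat F_j(\tilde\theta_j-\theta_j)=\bar\xi_j+\chi_j+B_j+(\hat F_j-\check F_j)(\bar\theta_j-\theta_j)+O(\iota_j).$$
We have $|\bar\theta_j-\theta_j|\le2\sqrt\delta$, and (C2) bounds the same quantity by $C(|G_j|+|\bar\xi_j|+|\chi_j|+\iota_j)$. Hence, on $\mathcal E$,
$$\Big|\tilde\theta_j-\theta_j-\frac{\bar\xi_j}{F_j}\Big|\le C\iota_j+C\big\{\sqrt\delta|\bar\xi_j|+|\chi_j|+(\delta+\sqrt{\ell/n})|G_j|+|B_j|\big\}. \tag{C3}$$
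Let $R_j$ be the second term on the right, set to zero if $\mathcal E$ or the conclusions of Proposition 1 fail. Writing $r_{tj}=\xi_{tj}+m_{tj}$ shows that $E|G_j|\le C\sqrt\delta$ and $E|B_j|\le C\delta$. Thus $ER_j\le C\delta$.

**Step 4: averaging over items.** By Lemma 1, every real sequence $(a_t)$ satisfies
$$\frac1{Nq}\Big\|\sum_tg_ta_t\Big\|_1\le C\nu\Big(\frac1N\sum_ta_t^2\Big)^{1/2}.$$
Take $a_t=\zeta_t$ and $a_t=V_t$, and bound the contributions of $h_t$ by Lemma 1 and Cauchy–Schwarz. This gives
$$\frac1q\sum_jE|B_j|\mathbf 1_{\mathcal E}\le C(\nu\sqrt\delta+\omega^2),\qquad \frac1q\sum_jE|G_j|\mathbf 1_{\mathcal E}\le C(\nu+\omega).$$
Finally,
$$(\delta+\sqrt{\ell/n})(\nu+\omega)\le(\delta+\sqrt{\ell/n})\nu+2\omega^2+\ell/n\le C\mathcal R. \tag{C4}$$
This proves Theorem 1. ∎

Under the conditions of Corollary 1, $\sqrt n\mathcal R\to0$ and $n\delta=o(n^{3/4})$. Take
$$J=\{j:\sqrt n\,ER_j\le(\sqrt n\mathcal R)^{1/2}\}.$$
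Markov's inequality gives $|J|/q\to1$. For $j\in J$ with $L_j|\theta_j|\le n^{-3/8}$, both remainders are $o_p(n^{-1/2})$, uniformly in $j$. The summands $\xi_{ij}V_i$ have variance $F_j\ge c$ and bounded third moments. The Berry–Esseen theorem and Step 2 finish the proof. ∎

## D. Proof of Theorem 2

For $q>n/\ell^2$, the result follows from Theorem 1. Suppose that $q\le n/\ell^2$. Then $\nu\le2q^{-1/2}$ and $\|\sum_tg_tg_t^\top\|_{\rm op}\le Cn$.

**A feasible matrix.** Let $g'_t$ be the vector that Step 1 of Algorithm 1 would produce from $(y'_t,x'_t)$, using the state at time $t$. Now let $E_t$ condition on the past of both the second and third parts. Under this conditioning, $(g_t,\hat Z_t)$ and $(g'_t,\hat Z'_t)$ are independent and identically distributed.

Put $Y_t=(g'_tg_t'^\top-3g_tg_t^\top)/(10A)$. Then $\|Y_t\|_{\rm op}\le1$ and
$$Y_t^2\preceq\frac{g'_tg_t'^\top+9g_tg_t^\top}{50A}.$$
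Hence $E_te^{Y_t}\preceq I+E_t(Y_t+Y_t^2)\preceq I$, and Golden–Thompson gives $E\operatorname{tr}\exp(\sum_tY_t)\le q$. With probability at least $1-1/n$, therefore,
$$\sum_tg'_tg_t'^\top\preceq3\sum_tg_tg_t^\top+10A\log(nq)I\preceq CnI. \tag{D1}$$
The constant here does not depend on $C_2$. On this event, the matrix $H'$ with rows $g'_t$ is feasible.

**Its imbalance.** For $a\in\mathcal N$ and a unit vector $z\in\mathbb R^q$, the variables
$$d_t=z^\top\{g_t\zeta_a(\hat Z_t)-g'_t\zeta_a(\hat Z'_t)\}$$
are conditionally symmetric. Since $\cosh u\le e^{u^2/2}$, for each $\tau>0$ we have
$$E\exp\Big(\tau\sum_td_t-\frac{\tau^2}2\sum_td_t^2\Big)\le1,$$
as in de la Peña (1999). On (D1), truncation gives $\sum_td_t^2\le Cn\delta\ell$. Take a union bound over $\mathcal N$ and a $1/2$-net of the sphere with at most $5^q$ points. With probability at least $1-C/n$,
$$\mathcal I(\hat H)\le\mathcal I(H')\le C\{n\delta\ell(q+s\ell)\}^{1/2}. \tag{D2}$$

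**The error.** Inequality (C3) holds for $\hat\theta$ with the vector $(B_j)$ replaced by
$$\frac1N\sum_th_t\zeta_t+\frac1N\sum_t(g_t\zeta_t-\hat H_t\zeta'_t)-\frac1N\sum_t\hat H_tV'_t .$$
We bound the mean absolute coordinate of each term. The first is $O_p(\omega^2)$ by Lemma 1.

For the second, take $a\in\mathcal N$ nearest to $w$. With probability at least $1-C/n$, the truncation in $\zeta_a$ is inactive on both samples. Then $\zeta-\zeta_a(\hat Z)$ has empirical root mean square $O_p(\varepsilon+n^{-1})$ on each. By (D2) and the operator norm bounds, the second term is
$$O_p\big\{\sqrt{\delta\ell/n}+(\sqrt\ell\,\delta+\varepsilon)/\sqrt q\big\}.$$

For the third, $\hat H$ depends on the third part only through the $\hat Z'_t$. Hence $E\|\sum_t\hat H_tV'_t\|_2^2\le M\,E\sum_t\|\hat H_t\|_2^2\le Cnq$, and this term is $O_p(n^{-1/2})$.

The other terms in (C3) are bounded as before, using the first inequality in (C4). Together with $E|\bar\xi_j|\le Cn^{-1/2}$, these bounds prove the theorem. ∎

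## E. Proof of Proposition 2

The following lemma says that, after Gaussian smoothing, a sparse distribution can imitate a small shift. Matching Fourier transforms at low frequencies is the method used in lower bounds for an empirical null (Cai and Jin, 2010; Kotekal and Gao, 2024). We need a family indexed by the shift. Write $\boldsymbol\delta_a$ for the point mass at $a$, and $\varphi_2$ for the $N(0,4)$ density.

**Lemma 2.** *Let $0<\kappa\le1/2$ and $T\ge1$. For $|a|\le c\kappa/T^2$, there are probability densities $f_a\le2\varphi_2(\cdot-a)$ such that $\Lambda_a=(1-\kappa)\boldsymbol\delta_0+\kappa f_a$ satisfies*
$$d_{\rm TV}\{\Lambda_a*N(0,1),\ \Lambda_0*N(a,1)\}\le Ce^{-T^2/4}.$$

*Proof.* Let $\mathcal K(z)=\sin(2Tz)e^{-z^2/2}/(\pi z)$. Its Fourier transform at $t$ is $P(|t+G|\le2T)$, where $G\sim N(0,1)$. Also $|\mathcal K'(z)|\le CT^2(1+|z|)e^{-z^2/2}$. Thus, for $|a|\le1$,
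$$|\mathcal K(z-a)-\mathcal K(z)|\le C|a|T^2\varphi_2(z-a).$$
For small $c$, the function
$$f_a(z)=\varphi_2(z-a)+\frac{1-\kappa}\kappa\{\mathcal K(z-a)-\mathcal K(z)\}$$
therefore lies between $0$ and $2\varphi_2(z-a)$, and it integrates to one. Moreover,
$$\Lambda_a-\boldsymbol\delta_a*\Lambda_0=(1-\kappa)(\boldsymbol\delta_0-\boldsymbol\delta_a)*(\boldsymbol\delta_0-\mathcal K).$$
The total variation distance is thus at most $\|\varphi-\mathcal K*\varphi\|_{L^1}$, where $\varphi$ is the standard normal density.

The Fourier transform of $\varphi-\mathcal K*\varphi$ is $\Xi(t)=e^{-t^2/2}P(|t+G|>2T)$. By Cauchy–Schwarz and Plancherel's identity, the $L^1$ norm is at most $C(\|\Xi\|_{L^2}+\|\Xi'\|_{L^2})$. For $|t|\le T$, the probability and its derivative are at most $2e^{-T^2/2}$ in absolute value. For $|t|>T$, they are bounded and the Gaussian factor supplies the decay. This gives the claim. ∎

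Take $\kappa=s/(16n)$ and $T=4\sqrt\ell$. Put
$$a_*=c\kappa/T^2,\qquad \tau=a_*/(2\sqrt\ell),\qquad \sigma_0=\tau/8\asymp s/(n\ell^{3/2}).$$
Draw $a\sim N(0,\tau^2I_{4n})$, so that $\|a\|_\infty\le a_*$ with probability $1-o(1)$. Given $a$, draw $z_{jl}\sim\Lambda_{a_l}$ independently, using $\Lambda_0$ if $|a_l|>a_*$. Set $c_j=z_j/(4\sqrt n)$.

The number of nonzero entries of $c_j$ is binomial with mean $s/4$, and it exceeds $s/2$ with probability at most $e^{-s/12}$. Also $\max_{j,l}|z_{jl}|\le C\sqrt\ell$ with probability $1-o(1)$. By (5), property (i) holds for all $j$ with probability $1-o(1)$. Conditioning on (i) changes the joint law by $o(1)$ and preserves independence from $(W,\xi_1,\dots,\xi_q)$. It therefore suffices to prove (ii) before conditioning.

Let $\bar W=W/(4\sqrt n)$. With probability at least $1-2e^{-n/8}$, the singular values of $W$ lie in $[\sqrt n/2,4\sqrt n]$. Then $I/64\preceq\bar W\bar W^\top\preceq I$. Given such a $W$, represent
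$$\xi_j=\bar WG_j+\xi'_j,\qquad G_j\sim N(0,I_{4n}),\quad \xi'_j\sim N(0,I-\bar W\bar W^\top),$$
with all these vectors independent. Then $Wc_j+\xi_j=\bar W(z_j+G_j)+\xi'_j$.

By Lemma 2, we may replace every $z_j+G_j$ by $a+z_j^0+G_j$, where the entries $z^0_{jl}\sim\Lambda_0$ are independent of everything else. The cost in total variation is at most $Cnqe^{-4\ell}+o(1)=o(1)$. The responses become
$$\bar Wa+\bar Wz_j^0+\xi_j.$$
Given $W$, the vector $\bar Wa$ is centered Gaussian with covariance $\tau^2\bar W\bar W^\top\succeq\sigma_0^2I$. It can thus be represented as $U^\dagger+a'$, where $U^\dagger\sim N(0,\sigma_0^2I)$ is independent of $W$, $a'$ and all $z_j^0,\xi_j$. Taking $E_j=a'+\bar Wz_j^0+\xi_j$ proves (ii). ∎

## F. Proofs of Theorem 3 and Corollary 2

Let $U\sim N(0,I_K)$ be independent of $X$, and fix any known intercepts and loadings of norm at most one. Divide the covariates into $D$, a block $Z^\circ$ of size $s^2$, a block $W$ of size $4n$, and the rest. The last two blocks are standard normal and independent of everything else.

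We first treat Gaussian responses with noise variance $\sigma^2=1/(2\ell)$. The known term $\beta_{j0}+\gamma_j^\top U$ can then be subtracted.

The conclusions (i) and (ii) of Proposition 2 also hold with $\sigma_0=q^{-1/2}$: take $c_j=0$, $U^\dagger=q^{-1}\sum_j\xi_j$ and $E_j=\xi_j-U^\dagger$. Use whichever construction has the larger $\sigma_0$, so that
$$\sigma_0\asymp q^{-1/2}+s/(n\ell^{3/2}).$$

**Step 1: one response.** We use a symmetric form of the construction of Cai and Guo (2017). Let $s_0=\lfloor s/4\rfloor$ and $\rho^2=c_1s_0/n$, with $c_1$ small. Let $v\in\mathbb R^{s^2}$ have entries $s_0^{-1/2}$ on a uniformly chosen support of size $s_0$, and zeros elsewhere.

Under $P_{\pm,v}$, let $Z^\circ\sim N(0,I)$. Let $(D,Y)$ equal $\rho(v^\top Z^\circ)(1,\pm1)$ plus an independent centered Gaussian vector, chosen so that $(D,Y)\sim N(0,I_2)$. Gaussian regression gives
$$Y=\mp\frac{\rho^2}{1-\rho^2}D\pm\frac\rho{1-\rho^2}v^\top Z^\circ+\text{noise},$$
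where the noise is independent of $(D,Z^\circ)$ and has variance $(1-2\rho^2)/(1-\rho^2)$ for both signs.

Let $P_0$ make all these variables independent and standard normal. Under $P_{\pm,v}$, the only dependence is a correlation $\sqrt2\rho$ between $(D\pm Y)/\sqrt2$ and $v^\top Z^\circ$. By Mehler's formula, for either fixed sign, the $n$-sample likelihood ratios satisfy
$$E_0(\mathrm{LR}_v\mathrm{LR}_{v'})=(1-2\rho^2v^\top v')^{-n}\le e^{4c_1\mathcal J},$$
where $\mathcal J$ is the overlap of the two supports. The binomial bound on the hypergeometric moment generating function gives
$$Ee^{4c_1\mathcal J}\le\exp\{(s_0^2/s^2)(e^{4c_1}-1)\}.$$
For small $c_1$, each mixture over $v$ is therefore within $1/10$ of the $n$-sample law under $P_0$. The two mixtures are within $1/5$ of each other.

Put $y^\circ=\sigma_1\{Y+\rho^2D/(1-\rho^2)\}$, where $\sigma_1\asymp\sigma\sigma_0$ makes the noise variance $\sigma^2\sigma_0^2$. The coefficient of $D$ in $y^\circ$ is zero under the plus sign. Under the minus sign it is
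$$\vartheta=\frac{2\sigma_1\rho^2}{1-\rho^2}\asymp\sigma\sigma_0\,\frac sn,$$
which has the order stated in the theorem.

**Step 2: many responses.** Let $f\in\mathbb R^n$ be the vector of regression means of $y^\circ$. Draw $c_1,\dots,c_q$ independently of Step 1, and let the response vector of item $j$ be
$$y_j=f+\sigma(Wc_j+\xi_j).$$
Each $b_j$ has at most $s_0+s/2+K+2\le s$ nonzero entries and bounded norm. The nonzero part of $w$ is $\rho v$, and the eigenvalues of $E(xx^\top)$ lie in $[1-\rho,1+\rho]$. Thus Assumptions 1–3 hold.

By property (ii), at a cost $o(1)$ we may replace the responses by $f+\sigma U^\dagger+\sigma E_j$. These have the same joint law with the covariates as $y^\circ+\sigma E_j$. The collection $(W,E_1,\dots,E_q)$ is independent of $(D,Z^\circ,y^\circ)$, and its law does not depend on the sign. The two laws of the data are therefore within $1/5+o(1)$.

**Step 3: the links.** Adding independent noise produces unit-variance Gaussian responses, and thresholding these at zero produces probit responses.

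For the logistic function $\mu$, we use the complex-variable device of Stefanski (1989). For real $z$ and $|u|\le\pi/2$,
$$\operatorname{Re}\mu(z+\mathrm iu)=\frac{e^{2z}+e^z\cos u}{1+2e^z\cos u+e^{2z}}\in[0,1].$$
Let $G,G'$ be independent standard normal variables. Given a Gaussian response $z$, draw a Bernoulli variable with success probability
$$\Pi(z)=E\big[\operatorname{Re}\mu(z+\mathrm i\sigma G)\,\mathbf 1\{|\sigma G|\le\pi/2\}\big].$$
The variable $\sigma(G'+\mathrm iG)$ is rotation invariant. It leaves the disc of radius $\pi/2$ with probability $\exp\{-\pi^2/(8\sigma^2)\}\le e^{-2\ell}$. The mean value property on that disc gives
$$|E\,\Pi(\eta+\sigma G')-\mu(\eta)|\le e^{-2\ell}\quad\text{for all real }\eta.$$
Logistic responses are thus generated with total error at most $nqe^{-2\ell}=o(1)$. Randomization cannot increase total variation distance, so Theorem 3 follows. ∎

The upper bound in Corollary 2 follows from Theorem 2, since $\varepsilon^2$ and $\varepsilon/\sqrt q$ are at most $n^{-1/2}$.

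For the lower bound, the models in Theorem 3 belong to the class because $\vartheta\le r_*$ for large $n$. Under one of its two priors, any estimator has loss at least $\vartheta/2$ with probability at least $3/8$.

It remains to obtain the term $n^{-1/2}$. Fix all other parameters, and draw the $\theta_j$ independently and uniformly from $\{0,cn^{-1/2}\}$. Changing one $\theta_j$ changes the law of the data by Kullback–Leibler divergence $O(c^2)$. For small $c$, any rule misclassifies each $\theta_j$ with probability at least $1/4$. It therefore misclassifies at least $q/8$ of them with probability at least $1/8$. Rounding an estimator to these two values gives a lower bound of order $n^{-1/2}$ on its loss. Taking the larger of the two bounds proves Corollary 2. ∎
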